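# The Achievable Regret of Infinite-horizon Average-reward MDPs with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, which regret guarantees are attainable in average-reward Markov decision processes (AMDPs) with a given finite hypothesis class $\mathcal H$. The class may be model-based or value-based, and only realizability is assumed. Assign an arbitrary regret budget to each hypothesis. We show that either a certificate called a *decoy* rules these budgets out, or one algorithm meets all of them within a factor $\tilde{\mathcal O}(\log|\mathcal H|)$. With equal budgets, this characterizes the minimax regret of every such class, with no loss in the bias span, diameter or mixing time. We derive two consequences. First, free resets to the initial state reduce the minimax regret by at most a factor $\tilde{\mathcal O}(\log|\mathcal H|)$, and this is tight. Second, linear $Q^*/V^*$ AMDPs admit regret with the optimal leading term $\tilde{\mathcal O}(d\sqrt{\mathrm{sp}(V^*)T})$, without Bellman completeness and without knowledge of the span.

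## 1 Introduction

The theory of episodic reinforcement learning with function approximation developed in two stages. It first collected sufficient conditions for efficient learning, such as low Bellman rank (Jiang et al., 2017) and bilinear structure (Du et al., 2021). It then found a quantity, the decision-estimation coefficient (DEC), that bounds the regret of an arbitrary model class from both sides (Foster et al., 2021, 2023).

The average-reward theory, in which the learner follows one unbroken trajectory, is at the first stage. He, Zhong and Yang (2024) introduced the average-reward generalized eluder coefficient (AGEC). Their algorithm LOOP has $\sqrt T$ regret when the AGEC is small, a completeness condition holds and the bias span is known. These conditions are sufficient, but they do not say what makes a class hard. We pursue two goals.

- **A condition that is both necessary and sufficient.** It should give the correct regret for every class. It should also decide whether a guarantee that depends on the unknown instance, for example through its span, is attainable.
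- **An algorithm that succeeds whenever success is possible.** It should cover model-based and value-based classes without assumptions on mixing or communication.

The episodic theory relies on repeating an experiment from a fixed initial state. On one trajectory, an experiment may be available only once, may last a long time, and may keep testing a hypothesis that has already been rejected. Our contributions address this setting.

- **Decoys.** A decoy is a single environment in which every policy overspends a regret budget before it gains evidence against the hypotheses holding that budget. This must happen even if the policy knows the environment. A decoy gives a lower bound (Theorem 3.1).
- **Decoys are the only obstruction.** If there is no decoy, our algorithm meets all budgets up to logarithmic factors (Theorem 4.2). In particular, if $\Gamma(T)$ is the threshold for a common budget to admit a decoy, then the minimax regret satisfies
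$$\Gamma(T)\le \mathrm{Reg}^*(T)\lesssim(\Gamma(T)+1)\log(|\mathcal H|T)\log^2T .$$
- **Consequences.** Resets are worth only logarithmic factors (Theorem 4.4). Linear $Q^*/V^*$ AMDPs can be learned at the optimal rate with an unknown span (Theorem 4.5).

| Result | Interaction | Hypotheses | Lower bound for each class |
|---|---|---|---|
| He et al. (2024) | one trajectory | models or values, with completeness | none |
| Foster et al. (2023) | episodes | models | nearly matching, under regularity conditions |
| Appel and Kosoy (2025) | episodes | convex sets of models | different exponent of $T$ |
| This paper | one trajectory | models, values or convex sets | matching up to logarithms, for all budgets |

*Table 1: General frameworks. Logarithmic factors include $\log|\mathcal H|$.*

### 1.1 Related Work

**Infinite-horizon Average-reward MDPs.** For tabular problems, the optimal leading term is attainable without knowing the span (Boone and Zhang, 2024). Zamir, Zurek and Chen (2026) show that an additive term quadratic in the span is then necessary. For linear AMDPs, Wei et al. (2021) and Hong and Tewari (2025) obtain $\tilde{\mathcal O}(\mathrm{sp}(V^*)d^{3/2}\sqrt T)$ with a known span. Wu, Zhou and Gu (2022) prove a lower bound of order $d\sqrt{\mathrm{sp}(V^*)T}$.

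**Complexity of Interactive Decision Making.** Weighing regret against information under a reference model is the idea behind the DEC and the asymptotic bound of Graves and Lai (1997). Decoys use the same idea. The contextual version of the DEC already permits changing initial states, for model classes and a fixed episode length. Hypotheses that are sets of models appear in Appel and Kosoy (2025), Chen and Rakhlin (2025), and Liu, Wei and Zimmert (2025). Our convex hypotheses, and the idea of betting against them, are closest to Appel and Kosoy. Lattimore (2015) characterized arm-dependent regret budgets for unstructured bandits.

**Robust Testing and Estimation.** We use a bounded form of the Le Cam–Birgé test against a convex set (Le Cam, 1986; Baraud, 2011). We also use the metric median of Nemirovski and Yudin, as developed by Hsu and Sabato (2016).

## 2 Preliminaries

**Notations.** For distributions on a finite set, let $h^2(p,q)=1-\sum_o\sqrt{p(o)q(o)}$. Then $h$ is a metric, and we write $h(p,C)=\min_{q\in C}h(p,q)$. Let $\mathrm{sp}(V)=\max V-\min V$ and $u^\pm=\max\{\pm u,0\}$. The symbol $\lesssim$ hides absolute constants. The symbol $\tilde{\mathcal O}$ also hides powers of $\log T$ and of the logarithm of a dimension.

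The states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R\subset[-1,1]$ form finite sets, whose sizes enter none of our bounds. At step $t$ the learner sees $s_t$, chooses $a_t$ and observes an outcome $o_t=(r_t,s_{t+1})$.

An *environment* $P$ specifies the law $P_t$ of $o_t$ as a function of the history and $a_t$. It is an AMDP if $P_t$ depends only on $(s_t,a_t)$. Policies may be randomized and history-dependent. The Bellman optimality equation of an AMDP is
$$J^*+Q^*(s,a)=\mathbb E[r+V^*(s')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a).\tag{2.1}$$

**Learning Objective.** The regret is $\mathrm{Reg}(t)=\sum_{i\le t}(J^*-r_i)$, and we control $\max_{t\le T}\mathrm{Reg}(t)$, where $T\ge2$. More generally, $\sum_{i\le t}(\ell-r_i)$ is the *shortfall at level* $\ell$.

## 3 General Function Approximation

**Definition 1 (Hypothesis).** A hypothesis $f$ consists of a gain $J_f\in[-1,1]$ and, for each $(s,a)$, a nonempty compact convex set $C_f(s,a)$ of outcome distributions. An environment is *consistent* with $f$ if $P_t\in C_f(s_t,a_t)$ after every history. We write $\mathrm{Reg}_f(t)=\sum_{i\le t}(J_f-r_i)$.

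**Example 1 (Model-based hypothesis).** Here $C_f(s,a)=\{P_f(\cdot\mid s,a)\}$, and $J_f$ is the optimal gain of the AMDP $P_f$.

**Example 2 (Value-based hypothesis).** Given $(Q_f,J_f)$, put $V_f=\max_aQ_f(\cdot,a)$ and
$$C_f(s,a)=\{q:\ \mathbb E_q[r+V_f(s')]=Q_f(s,a)+J_f\}.$$
An AMDP is consistent with $f$ exactly when $(Q_f,J_f)$ solves (2.1).

**Assumption 1 (Realizability).** The environment is consistent with some member of a known finite class $\mathcal H$.

Allowing history dependence amounts to allowing states to contain information that the function class ignores. To see this, consider an AMDP with states $(s,z)$ in which the law of $(r,s')$ always lies in $C_f(s,a)$. By convexity, a learner that disregards $z$ faces an environment consistent with $f$. Conversely, the first $T$ steps of any consistent environment are reproduced by such an AMDP, with $z$ recording the history. Observing this $z$ reveals nothing new.

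All our bounds are therefore statements about stationary AMDPs. For value-based classes, the lower bounds may use the extra component $z$. For model-based classes they do not, since $P_f$ is the only environment consistent with $f$.

**Definition 2 (Target).** A target is a partition $\mathcal H_1,\dots,\mathcal H_m$ of $\mathcal H$ into groups, with budgets $R_1,\dots,R_m\ge0$. It is *achievable at horizon $T$ with error $\delta$* if, for every initial state, some algorithm satisfies
$$\mathbb P\Big(\max_{t\le T}\mathrm{Reg}_f(t)>R_j\Big)\le\delta$$
for all $j$, all $f\in\mathcal H_j$ and all environments consistent with $f$. The minimax regret $\mathrm{Reg}^*(T)$ is the infimum of the achievable budgets for $m=1$ and $\delta=1/4$.

### 3.1 Decoys

Fix a target and let $c=2^{-13}$. A *configuration* consists of an initial state, a nonempty set of active groups, and two objects for each active group $j$: a level $\ell_j$ and a distribution $\nu_j$ on $\{f\in\mathcal H_j:J_f\ge\ell_j\}$.

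Let $\tau$ be the first time at which the shortfall at level $\ell_j$ exceeds $R_j$ for some active $j$. Let $\hat\jmath$ be the least such $j$. Given an arbitrary *reference* environment $\bar P$, the evidence against $f$ is
$$I_f(t)=\sum_{i\le t}h^2\big(\bar P_i,C_f(s_i,a_i)\big).$$

**Definition 3 (Decoy).** A configuration and a reference form a *decoy at horizon $n$* if every policy $\pi$ satisfies
$$\mathbb E^{\bar P,\pi}[\Lambda]>\frac{15}{16},\qquad\text{where }\ \Lambda=\mathbf 1\{\tau\le n\}\cdot\nu_{\hat\jmath}\{f:I_f(\tau)\le c/m\}.$$
For $m=1$, the *decoy cost* $\Gamma(n)$ is the infimum of the budgets that admit no decoy.

Checking a proposed decoy is a planning problem in a known environment. It involves no estimation and no posterior, and $C_f$ enters only through one-step distances.

Two monotonicity properties follow from the formula for $\Lambda$. The absence of decoys persists at shorter horizons. For $m=1$, it also persists at larger budgets.

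**Theorem 3.1 (Lower bound).** A target that admits a decoy at horizon $T$ is not achievable at horizon $T$ with error $1/(4m)$.

### 3.2 Stationary Decoys for Model-based Classes

For model classes and $m=1$, the reference can be written down explicitly. Given $\nu$ and $(s,a)$, define
$$\rho_{s,a}(p)=\min\big\{\rho:\ \nu\{f:h(P_f(\cdot\mid s,a),p)\le\rho\}>1/2\big\}.$$
The *median AMDP* of $\nu$ uses a minimizer of the continuous function $\rho_{s,a}$ at each $(s,a)$.

Define $\Gamma_{\rm med}$ like $\Gamma$, with two changes. The reference must be the median AMDP of $\nu$, and the constants $(c,15/16)$ become $(1/32,1/2)$.

**Proposition 3.2.** Every model-based class satisfies $\Gamma(n)\le\Gamma_{\rm med}(n)\le\mathrm{Reg}^*(n)$.

## 4 Blockwise Level Descent

Our algorithm works in blocks. In each block it tries to earn rewards at the current levels while betting against the hypotheses that promise them. The next lemma supplies the strategy for one block. Put $\kappa=c/(8m^2)$.

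**Lemma 4.1 (Block strategy).** Suppose there is no decoy at horizon $n$. For every configuration there is a finitely supported distribution over pairs $(\pi,(B_f)_f)$ with the following properties. Each $B_f\in[1/4,4]$ is a function of the trajectory up to $\min\{\tau,n\}$, and:

1. For every pair in the support, $\mathbb E^{P,\pi}[1/B_f]\le1$ whenever $P$ is consistent with $f$.
2. In every environment, $\mathbb E[F]\le1-\kappa/16$, where
$$F=\frac1m\sum_{j=1}^mx_j-\kappa\mathbf 1\{\tau>n\}.$$
Here $x_j=\sum_f\nu_j(f)B_f$ for active $j$, and $x_j=1$ otherwise.

**Algorithm 1: Blockwise Level Descent.** The inputs are a target, horizons $n\le T$ and an error $\delta$. Set $L=\lceil\log_2T\rceil+2$ and $\delta'=\delta/(2L)$. Play any action at step 1, and set the block counter $K=0$.

For $i=0,1,\dots$, let $N=2^i$ and run the following *phase* on steps $N+1,\dots,\min\{2N,T\}$.

1. For each group $j$, set $G_j=\min\{2N,\,2+(R_j+3)K\}$ and form the decreasing levels
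$$\ell_{j,k}=\frac{r_1+\dots+r_N+G_j-2^k}{N},\qquad k=0,\dots,i+2.$$
2. Start group $j$ at its first level that is at most $\max_{f\in\mathcal H_j}J_f$. Whenever a group enters a level $\ell$, set $w_f=\mathbf 1\{J_f\ge\ell\}$ for its members. A group with no level left is inactive for the rest of the phase.
3. While the phase lasts and some group is active, run a block:
   - Form the configuration from the current state, the current levels and $\nu_j\propto(w_f)_{f\in\mathcal H_j}$.
   - Let $n'$ be the smaller of $n$ and the number of steps left in the phase. Draw $(\pi,(B_f))$ from Lemma 4.1 at horizon $n'$.
   - Follow $\pi$ for $\min\{\tau,n'\}$ steps. Then set $w_f\leftarrow w_fB_f$ in the active groups, and $K\leftarrow K+1$.
   - Move each active group whose total weight is below $\delta'$ to its next level.
4. If no group is active, finish the phase arbitrarily.

**Theorem 4.2 (Regret).** Suppose the target admits no decoy at horizon $n\le T$. Let $\delta\le1/2$ and $\beta=\log(|\mathcal H|T/\delta)$. For every $j$, every $f\in\mathcal H_j$ and every environment consistent with $f$, with probability at least $1-\delta$, Algorithm 1 satisfies
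$$\max_{t\le T}\mathrm{Reg}_f(t)\lesssim(R_j+1)\Big(\frac Tn+m^2\beta\log^2T\Big).$$

Together with Theorem 3.1, this gives the characterization.

**Corollary 4.3 (Achievable regret).**

1. For every finite class,
$$\Gamma(T)\le\mathrm{Reg}^*(T)\lesssim\min_{n\le T}\ (\Gamma(n)+1)\Big(\frac Tn+\log(|\mathcal H|T)\log^2T\Big).$$
For model-based classes, the same holds with $\Gamma_{\rm med}$.
2. Let $R:\mathcal H\to[1,2T]$ be arbitrary. Round its values up to powers of two, which gives a target with $m=\mathcal O(\log T)$ groups. If this target has a decoy at horizon $T$, no algorithm guarantees regret $R(f)$ for all $f$ with error $1/(4m)$. Otherwise, one algorithm guarantees regret $\mathcal O(R(f)\beta\log^4T)$ for all $f$ with error $\delta$.

The choice of $n$ matters. If $\Gamma(n)\le\sqrt{dn}$ for all $n$, then $n=\lceil T/\beta\rceil$ gives regret $\tilde{\mathcal O}(\sqrt{d\beta T})$.

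### 4.1 The Value of Resets

Suppose the learner may reset after any step, at no cost in time or reward. A reset returns the environment to its initial state and erases the environment's history. The learner keeps its memory. Let $\mathrm{Reg}^*_{\rm reset}(T)$ be the resulting minimax regret, again for the worst initial state.

**Theorem 4.4 (Resets).** Every finite class satisfies $\Gamma(n)\le32(\mathrm{Reg}^*_{\rm reset}(n)+2)$. Consequently,
$$\mathrm{Reg}^*_{\rm reset}(T)\le\mathrm{Reg}^*(T)\lesssim(\mathrm{Reg}^*_{\rm reset}(T)+1)\log(|\mathcal H|T)\log^2T.$$

An episodic algorithm is a learner with resets, whatever its episode lengths. Any bound on $\sum_t(J^*-r_t)$ that such algorithms attain from each initial state is therefore attainable on one trajectory, up to these factors. This holds even when the initial state can never be reached again.

The factor $\log|\mathcal H|$ is necessary. Arrange $N\le T$ states in a deterministic cycle. In each state, one of two actions pays 1 and the other pays 0, which gives $2^N$ models.

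A learner that resets after every step has regret at most 1. Without resets and under a uniformly random model, $\mathrm{Reg}(N)$ is $\mathrm{Binomial}(N,1/2)$ for every learner. Hence $\mathrm{Reg}^*(T)\ge N/2$. Since $\Gamma(T)\le96$ here, the factor is also necessary in Corollary 4.3.

### 4.2 Linear $Q^*/V^*$ AMDPs with an Unknown Span

**Theorem 4.5.** Consider a possibly infinite value-based class. Suppose its functions $Q_f$ and $V_f$ lie in linear spaces of dimensions $d_1$ and $d_2$, and put $d=d_1+d_2+2$. Let $\mathcal N$ be the size of a $1/(3T)$-net of its pairs $(Q_f,J_f)$ in the supremum norm, and put $\beta=\log(\mathcal NT/\delta)$. There is an algorithm, not given $\mathrm{sp}(V^*)$, that under realizability satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le\tilde{\mathcal O}\Big(\sqrt{(d+\beta)\,\beta\,(\mathrm{sp}(V^*)+1)\,T}+d\beta^3(\mathrm{sp}(V^*)+1)^2\Big).$$

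For this model, the bound for LOOP is $\tilde{\mathcal O}(\mathrm{sp}(V^*)^{3/2}d\sqrt{\beta T})$, under completeness and with a known span.

For polynomially bounded classes, $\beta=\tilde{\mathcal O}(d)$. Our leading term then matches the lower bound of Wu et al. (2022), whose two-state instances have linear $Q^*$ and $V^*$. The quadratic dependence on the span in the second term is already necessary for tabular problems (Zamir et al., 2026).

## 5 Proof Overview of Regret Analysis

**Part 1: From Planning to Learning.** The absence of decoys gives a good policy for each known reference. Evidence against $f$ yields a bet that is fair under $f$ and profitable under that reference. The payoff of a bet depends only on the observed trajectory. The minimax theorem can therefore remove the knowledge of the reference.

**Part 2: Bound over the Number of Blocks.** On average, a block either reaches its horizon or shrinks the weight of some group. The logarithm of a group's weight can fall by only $\mathcal O(\beta)$ at each level. This bounds the number of blocks, and each block adds at most $R_j+2$ to the shortfall of group $j$.

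**Part 3: From Shortfall to Regret.** The true hypothesis may have tiny weight. It is protected because all members of its group share one observable shortfall. Its level may lie below $J^*$, but only by an amount covered by budget left unused in earlier phases. This is why logarithmically many levels suffice.

## 6 Conclusion

Up to logarithmic factors, decoys are the only obstruction to a regret guarantee in average-reward learning under realizability. The result is statistical: decoys are defined by multi-step planning, and Algorithm 1 is not computationally efficient.

Three questions remain open. Our value-based lower bound allows state components that the class ignores, and a fixed small state space may be easier. Side assumptions that couple different state-action pairs, such as completeness, enter our framework only through a model class. Finally, we treat realized regret, whose fluctuations hide logarithmic gap-dependent rates.

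---

# Appendix

We use Ville's inequality throughout: a nonnegative supermartingale started at 1 ever reaches $1/\delta$ with probability at most $\delta$.

## A Proof of Main Results

### A.1 Proof of Lemma 4.1

Over $n$ steps there are finitely many deterministic environments. Every environment is a mixture of them, obtained by drawing all outcomes in advance. Conversely, every mixture of environments is equivalent, under all policies, to the environment that uses the posterior average of their one-step laws. Since the sets $C_f(s,a)$ are convex, this operation preserves consistency with $f$.

**Step 1: A known reference.** Fix $\bar P$ and let $\sigma=\min\{\tau,n\}$. As there is no decoy, some deterministic $\pi$ has $\mathbb E^{\bar P,\pi}[\Lambda]\le15/16$. Let $\bar{\mathbb P}$ be the law of its trajectory up to $\sigma$. Then
$$\bar{\mathbb P}(\tau>n)+\sum_{j\text{ active}}\sum_f\nu_j(f)\,\bar{\mathbb P}\big(I_f(\sigma)>c/m\big)\ge\frac1{16}.\tag{A.1}$$

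Let $\mathcal Q_f$ be the set of laws of this trajectory under $\pi$ and environments consistent with $f$. It is compact, and it is convex by the observation above.

For each consistent $P$ we have $\sum_{t\le\sigma}h^2(\bar P_t,P_t)\ge I_f(\sigma)$. Lemma D.1(b) thus gives
$$h^2(\bar{\mathbb P},\mathcal Q_f)\ge\frac c{4m}\,\bar{\mathbb P}\big(I_f(\sigma)>c/m\big).$$
Lemma D.2 now provides $B_f\in[1/4,4]$ that has property 1 and satisfies
$$\mathbb E^{\bar P,\pi}[B_f]\le1-\frac c{8m}\,\bar{\mathbb P}\big(I_f(\sigma)>c/m\big).$$
Averaging over $f$ and $j$ and using (A.1) gives $\mathbb E^{\bar P,\pi}[F]\le1-\kappa/16$.

**Step 2: An unknown environment.** Consider all pairs $(\pi,(B_f))$ with $\pi$ deterministic, $B_f\in[1/4,4]$ and property 1. They form a compact set. Map each pair to its vector of payoffs $F$ against the deterministic environments. The convex hull of these vectors is compact and finite-dimensional.

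By Step 1, against each mixture of deterministic environments some vector has average payoff at most $1-\kappa/16$. By the minimax theorem, some point of the hull has every coordinate at most $1-\kappa/16$. This point is the required finite mixture. ∎

### A.2 Proof of Theorem 4.2

Fix $f\in\mathcal H_j$ and an environment consistent with $f$. Its continuation after any history is also consistent with $f$. There are at most $L$ phases, each with at most $L$ levels per group.

**Step 1: The true hypothesis survives.** In a given phase, suppose group $j$ enters its first level that is at most $J_f$. While it stays there, $1/w_f$ is a nonnegative supermartingale over blocks, started at 1. The group can leave only if $w_f<\delta'$, which has probability at most $\delta'$. So with probability at least $1-\delta/2$, the group never leaves such a level in any phase.

**Step 2: The number of blocks.** Let $F_b$ be the payoff of block $b$. By Lemma 4.1, $\prod_b(F_be^{\kappa/16})$ is a positive supermartingale. With probability at least $1-\delta/2$, the final count $K$ therefore satisfies
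$$\sum_{b\le K}\log F_b+\frac{K\kappa}{16}\le\log\frac2\delta.\tag{A.2}$$

In each block, $x_1,\dots,x_m\ge1/4$. Jensen's inequality and $1-4\kappa\ge e^{-5\kappa}$ give
$$\log F_b\ge\frac1m\sum_{j'=1}^m\log x_{j'}-5\kappa\mathbf 1\{\tau>n'\}.$$
For an active group, $x_{j'}$ is the factor by which its total weight changes. At any one level, that weight starts at no more than $|\mathcal H|$ and ends at no less than $\delta'/4$. There are at most $mL^2$ levels in total.

At most $T/n+L$ blocks have $\tau>n'$, since each such block has length $n$ or ends a phase. Hence
$$\sum_{b\le K}\log F_b\ge-L^2\log\frac{4|\mathcal H|}{\delta'}-5\kappa\Big(\frac Tn+L\Big).$$
Together with (A.2), this gives $K\lesssim T/n+m^2\beta\log^2T$.

**Step 3: The regret.** Work on the event of Step 1, and let $K(t)$ count the blocks begun by step $t$. We prove by induction over phases that
$$\mathrm{Reg}_f(t)\le2+(R_j+3)K(t).\tag{A.3}$$
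This holds at $t=1$.

Consider the phase after step $N=2^i$. By induction and $|\mathrm{Reg}_f(N)|\le2N$, the unused budget $u=G_j-\mathrm{Reg}_f(N)$ lies in $[0,4N]$. The definition of the levels gives
$$J_f-\ell_{j,k}=(2^k-u)/N.$$
Let $k^*\le i+2$ be the least $k\ge0$ with $2^k\ge u$. Then $2^{k^*}\le2u+1$. By Step 1, group $j$ stays active throughout the phase, at levels no lower than $\ell_{j,k^*}$.

Each block, complete or partial, therefore has shortfall at most $R_j+2$ at level $\ell_{j,k^*}$. If $K'\ge1$ blocks of this phase have begun by step $t$, then
$$\mathrm{Reg}_f(t)\le(G_j-u)+(R_j+2)K'+(2^{k^*}-u)\le G_j+(R_j+3)K'.$$
This proves (A.3). Step 2 completes the proof. ∎

## B Proof of Results about Complexity Measures

### B.1 Proof of Theorem 3.1

Suppose the target is achievable with error $1/(4m)$. Fix a configuration and a reference, and let $\pi$ be the algorithm for that initial state.

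Let $P^f$ be the environment that always uses a point of $C_f(s_t,a_t)$ nearest to $\bar P_t$. It is consistent with $f$, and its accumulated squared distance from $\bar P$ is $I_f$.

For $f$ in the support of $\nu_j$, consider the event
$$E_{j,f}=\{\tau\le T,\ \hat\jmath=j,\ I_f(\tau)\le c/m\}.$$
On this event $\mathrm{Reg}_f(\tau)>R_j$, because $J_f\ge\ell_j$. Its probability under $P^f$ is thus at most $1/(4m)$. By Lemma D.1(a), its probability under $\bar P$ is at most $1/(2m)+4c/m$.

Average over $\nu_j$ and sum over $j$. This gives $\mathbb E^{\bar P,\pi}[\Lambda]\le1/2+4c<15/16$, so there is no decoy. ∎

### B.2 Proof of Proposition 3.2

For the second inequality, repeat the preceding proof with the additive bound of Lemma D.1(a). It gives probability at most $1/4+\sqrt{2/32}=1/2$.

For the first inequality, take a decoy with reference $\bar P$ and distribution $\nu$. Let $\tilde P$ be the median AMDP of $\nu$, and fix any policy. Put
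$$\mathcal G=\{f:I_f(\tau)\le c\},\qquad E=\{\tau\le n,\ \nu(\mathcal G)\ge3/4\}.$$
Since $\Lambda\le3/4+\mathbf 1_E/4$, we have $\bar{\mathbb P}(E)>3/4$.

Write $\rho_t=\rho_{s_t,a_t}(\bar P_t)$. Two balls that each carry more than half of $\nu$ must intersect. The minimality of the median therefore gives $h(\tilde P_t,\bar P_t)\le2\rho_t$.

At least half of $\nu$ lies at distance at least $\rho_t$ from $\bar P_t$. On $E$, mass at least $1/4$ does so and also belongs to $\mathcal G$. Hence, on $E$,
$$\frac14\sum_{t\le\tau}\rho_t^2\le\sum_{f\in\mathcal G}\nu(f)I_f(\tau)\le c,\qquad\text{so}\qquad\sum_{t\le\tau}h^2(\tilde P_t,\bar P_t)\le16c.$$

By Lemma D.1(a), $E$ has probability greater than $3/4-\sqrt{32c}=11/16$ under $\tilde P$. On $E$, the triangle inequality shows that each $f\in\mathcal G$ has evidence at most $25c\le1/32$ relative to $\tilde P$. Since $\frac34\cdot\frac{11}{16}>\frac12$, the median AMDP is a decoy in the sense of $\Gamma_{\rm med}$. ∎

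## C Proof of Results for Resets and Unknown Span

### C.1 Proof of Theorem 4.4

Let $R>\mathrm{Reg}^*_{\rm reset}(n)$ and $\rho=R+2$. Fix a level $\ell$.

An *excursion* is a policy without resets, together with a stopping time $1\le\sigma\le n$, whose running shortfall at level $\ell$ never exceeds $4\rho$. Given a reference and a distribution $\nu'$ on $\{f:J_f\ge\ell\}$, define
$$X=\sum_{t\le\sigma}(\ell-r_t),\qquad Y=\frac\sigma n+\sum_f\nu'(f)\min\{1,I_f(\sigma)/c\}.$$

**Step 1: One good excursion.** We claim that for every initial state, reference and $\nu'$, some excursion satisfies
$$\mathbb E\exp\big(X/(4\rho)-Y\big)\le1.\tag{C.1}$$

Run a reset algorithm with budget $R$ on the reference. Stop it when its total shortfall exceeds $R$ (an *overrun*), when the total falls below $-3\rho$, or after $n$ steps. Its pieces between resets are excursions, with values $(X_k,Y_k)$.

On an overrun, let $Y^*$ be the $\nu'$-mass of the hypotheses whose total evidence exceeds $c$. Otherwise let $Y^*=1$. Lemma D.1(a), applied to the environments $P^f$ of Appendix B.1, gives
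$$\mathbb EY^*\ge3/4-\sqrt{2c}\ge1/2.$$

In all three stopping cases,
$$\sum_k\big(X_k/(4\rho)-Y_k\big)\le1/4-Y^*.$$
Indeed, after an overrun or $n$ steps we have $\sum X_k\le\rho$ and $\sum Y_k\ge Y^*$. In the remaining case, $\sum X_k<-3\rho$.

By convexity of $y\mapsto e^{-y}$, the exponential of the left side has mean at most $e^{1/4}(1+e^{-1})/2<1$. If every excursion violated (C.1), the running product of the factors $\exp(X_k/(4\rho)-Y_k)$ would be a submartingale with at most $n$ factors. Its final mean would be at least 1, a contradiction.

**Step 2: Concatenation.** Fix a configuration $(s,\ell,\nu)$ and a reference. We build a policy without resets.

Let $\mathcal U=\{f:I_f(t)\le c\}$ at the current time $t$. While $t<n$ and $\nu(\mathcal U)\ge1/2$, run to completion the excursion of Step 1 for the current state, the continuation of the reference, and $\nu'=\nu(\cdot\mid\mathcal U)$. Afterwards, act arbitrarily.

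The excursions have total length at most $2n$. For each $f$, the terms $\min\{1,I_f(\sigma)/c\}$ sum to at most 2 over the excursions that begin with $f\in\mathcal U$. Since $\nu'\le2\nu$, it follows that $\sum_kY_k\le6$.

By (C.1) and Ville's inequality, with probability at least $1/2$ the total shortfall at the end of every excursion is at most $4\rho(6+\log2)\le28\rho$. It is then at most $32\rho$ during the excursions.

On this event, the budget $32\rho$ can be exceeded by time $n$ only after $\nu(\mathcal U)<1/2$. Thus $\Lambda\le1/2$ on this event, and $\mathbb E[\Lambda]\le3/4$. So the budget $32\rho$ admits no decoy. Let $R$ decrease to $\mathrm{Reg}^*_{\rm reset}(n)$ and apply Corollary 4.3. ∎

### C.2 Proof of Theorem 4.5

We may assume $T\ge\beta$, since the regret is always at most $2T$. Put
$$b_f=\mathrm{sp}(V_f)+2,\qquad b=\sqrt{T/(d\beta^3)},\qquad n=\lceil T/\beta\rceil.$$
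As in Zamir et al. (2026), we cap the span at a value that depends on $T$. Let $\mathcal H$ consist of the net points with $b_f\le b$, and relax the equality in Example 2 to a tolerance of $1/T$.

The true environment is then consistent with its nearest net point $f$. This point has $b_f\le\mathrm{sp}(V^*)+3$ and $|\mathrm{Reg}(T)-\mathrm{Reg}_f(T)|\le1$. If $b_f>b$, then $2T\le2d\beta^3b_f^2$ and there is nothing to prove.

Fix any reference and initial state. We construct a policy with the following guarantee. With probability at least $1/2$, for all $f\in\mathcal H$ and all $t\le n$ with $I_f(t)\le1$,
$$\mathrm{Reg}_f(t)\lesssim\sqrt{(D+\beta)b_fn}+Db\beta,\qquad D=d\log(2dn).\tag{C.2}$$

This suffices. Group the hypotheses by the dyadic scale of $b_f$, and take budgets from (C.2). Then $\Lambda=0$ with probability at least $1/2$, so there is no decoy. Theorem 4.2 multiplies (C.2) by $\tilde{\mathcal O}(\beta)$, and $db\beta^2=\sqrt{d\beta T}$.

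**Step 1: Evidence controls Bellman error.** Let $\mathbb E_t$ and $\mathrm{Var}_t$ refer to $\bar P_t$. Define
$$e_{f,t}=Q_f(s_t,a_t)+J_f-\mathbb E_t[r_t+V_f(s_{t+1})],\qquad\Delta_{f,t}=V_f(s_t)-Q_f(s_t,a_t).$$
The unrelaxed sets $C_f(s,a)$ are nonempty, so $|e_{f,t}|\le b$ and $0\le\Delta_{f,t}\le b$.

For a time interval $W$, let $v_f(W)=\sum_{t\in W}\mathrm{Var}_t(r_t+V_f(s_{t+1}))$. Let $I_f(W)$ be the evidence gained in $W$.

Integrate the $p$-centered version of $r+V_f(s')$ against the identity
$$q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2,$$
with $p=\bar P_t$ and $q$ a nearest point of the relaxed set. The Cauchy–Schwarz inequality gives
$$\sum_{t\in W}|e_{f,t}|\le3\sqrt{v_f(W)I_f(W)}+2bI_f(W)+|W|/T.\tag{C.3}$$

**Step 2: The policy.** Call $f$ *live* at time $t$ if $I_f(t)\le1$. The policy works in epochs. In epoch $k$, it is greedy for a hypothesis $g_k$ of largest gain among those live just before the epoch.

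For the elapsed part $W$ of the epoch, put
$$v(W)=b^2+\max\{v_g(W):g\text{ is live at the end of }W\}.$$
The epoch ends at the first step where $\sum_{t\in W}|e_{g_k,t}|>6\sqrt{v(W)}$. Once no hypothesis is live, the policy acts arbitrarily. By (C.3), each $g$ that is live at the end of $W$ satisfies
$$\sum_{t\in W}|e_{g,t}|\le6\sqrt{v(W)}.\tag{C.4}$$

**Step 3: There are $\mathcal O(D)$ epochs.** For completed epochs $W_1,\dots,W_M$, define
$$A_{ik}=v(W_i)^{-1/2}\sum_{t\in W_i}\mathrm{sign}(e_{g_i,t})\,e_{g_k,t}.$$
This matrix has rank at most $d$, because $e_{g,t}$ is linear in $(Q_g,V_g,J_g,1)$. Also $|A_{ik}|\le n$ and $A_{kk}>6$.

For $i<k$, (C.3) gives $|A_{ik}|\le5\sqrt{I_{g_k}(W_i)}+|W_i|/T$. Hence $\sum_{i<k}A_{ik}^2\le36$.

Choose a basis of rows of maximal volume. By Cramer's rule, $A_{ik}=\langle x_i,y_k\rangle$ for vectors in $\mathbb R^d$ with $\|x_i\|_\infty\le1$ and $\|y_k\|_\infty\le n$. Let
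$$\Sigma_k=\frac{36}{dn^2}\mathrm{Id}+\sum_{i<k}x_ix_i^\top.$$
Then $\|y_k\|_{\Sigma_k}^2\le72$, so $\|x_k\|^2_{\Sigma_k^{-1}}\ge1/2$. Comparing determinants gives $(3/2)^M\le(1+Mdn^2)^d$. Since $M\le n$, we obtain $M\lesssim D$.

**Step 4: Live hypotheses have comparable variances.** Apply Lemma D.3 to every $V_f$ and every $V_g-V_f$. Apply Freedman's inequality to every $r+V_f(s')$. By a union bound, with probability at least $1/2$ all these bounds hold on all intervals, with logarithmic factor $\mathcal O(\beta)$. Work on this event.

The drift of $V_f$ is
$$\mathbb E_tV_f(s_{t+1})-V_f(s_t)=J_f-\mathbb E_tr_t-e_{f,t}-\Delta_{f,t}.\tag{C.5}$$

Fix $f$ that is live at time $t_0$. Let $W$ be the part of epoch $k$ up to $t_0$, without the step that ends the epoch, and write $v=v(W)$. Then (C.4) holds for $f$. By the stopping rule, it also holds for $g_k$. Put
$$z_t=J_{g_k}-J_f+\Delta_{f,t}\ \ge\ \Delta_{f,t}\ \ge\ 0.$$

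Since $\Delta_{g_k,t}=0$, the drift of $V_{g_k}-V_f$ is $z_t-e_{g_k,t}+e_{f,t}$. Its negative parts sum to at most $12\sqrt v$. Lemma D.3 therefore gives
$$\sum_{t\in W}z_t\lesssim\sqrt v+b\beta.\tag{C.6}$$

Now let $g$ be live at the end of $W$. Then $J_g\le J_{g_k}$, so the drift of $V_g-V_f$ is at most $z_t+|e_{g,t}|+|e_{f,t}|$. Lemma D.3, (C.4) and (C.6) give
$$\sum_{t\in W}\mathrm{Var}_t\big((V_g-V_f)(s_{t+1})\big)\lesssim b\sqrt v+b^2\beta.$$
Maximizing over $g$ yields $v\lesssim v_f(W)+b\sqrt v+b^2\beta$, and hence $v\lesssim v_f(W)+b^2\beta$.

Substitute this into (C.6) and sum over epochs. Each omitted step contributes at most $b$. With $\bar v=v_f([1,t_0])$, we obtain
$$\sum_{t\le t_0}\Delta_{f,t}\lesssim\sqrt{D\bar v}+Db\beta.\tag{C.7}$$

**Step 5: Combining the bounds.** By (C.5), the drift of $V_f$ is at most $2+|e_{f,t}|$. Lemma D.3 and (C.3) give $\bar v\lesssim b_f(n+\sqrt{\bar v}+b)+b_f^2\beta$. Thus $\bar v\lesssim b_fn+b^2\beta$. Finally,
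$$\mathrm{Reg}_f(t_0)=\sum_{t\le t_0}(\Delta_{f,t}+e_{f,t}-\xi_t)+V_f(s_{t_0+1})-V_f(s_1),$$
where $\xi_t$ is $r_t+V_f(s_{t+1})$ minus its conditional mean. Freedman's inequality gives $|\sum_t\xi_t|\lesssim\sqrt{\bar v\beta}+b\beta$. Together with (C.3) and (C.7), this proves (C.2). ∎

## D Technical Lemmas

**Lemma D.1 (Sequential Hellinger distance).** Run one policy, with or without resets, in environments $P$ and $Q$ until a bounded stopping time $\sigma$. Let $\mathbb P$ and $\mathbb Q$ be the laws of the trajectory. Let $I=\sum_{t\le\sigma}h^2(P_t,Q_t)$ and $x\in(0,1]$.

(a) If $I\le x$ on an event $E$, then $|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{2x}$ and $\mathbb P(E)\le2\mathbb Q(E)+4x$.

(b) $h^2(\mathbb P,\mathbb Q)\ge\frac x4\,\mathbb P(I>x)$.

*Proof.* (a) Let $Q'$ follow $Q$ while the running sum, including the current step, is at most $x$. Let it follow $P$ afterwards. Then $\mathbb Q'(E)=\mathbb Q(E)$, and the one-step squared distances between $P$ and $Q'$ sum to at most $x$ on every path.

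For $0\le u\le y$ we have $(1-u)(1-(y-u))\ge1-y$. Backward induction on the affinity $1-h^2$ therefore gives $h^2(\mathbb P,\mathbb Q')\le x$. The claims follow from the standard bounds
$$|\mathbb P(E)-\mathbb Q'(E)|\le\sqrt2\,h(\mathbb P,\mathbb Q'),\qquad\big|\sqrt{\mathbb P(E)}-\sqrt{\mathbb Q'(E)}\big|\le\sqrt2\,h(\mathbb P,\mathbb Q').$$

(b) Write $H=h^2(\mathbb P,\mathbb Q)$ and $Z=\prod_{t\le\sigma}\sqrt{Q_t(o_t)/P_t(o_t)}$. Under $\mathbb P$, we have $\mathbb EZ=1-H$ and $\mathbb E(Z-1)^2\le2H$. Also $\mathbb E[Ze^I]\le1$, because $(1-u)e^u\le1$. Using $Z\ge\frac12-\frac12(Z-1)^2$, we get
$$H\ge\mathbb E[ZI]\ge x\,\mathbb E[Z\mathbf 1\{I>x\}]\ge x\big(\tfrac12\mathbb P(I>x)-H\big).$$
Rearranging proves the claim. ∎

**Lemma D.2 (Bounded bets).** Let $p$ be a distribution on a finite set, and let $\mathcal Q$ be a compact convex set of distributions. There is a function $B$ with values in $[1/4,4]$ such that $\mathbb E_q[1/B]\le1$ for all $q\in\mathcal Q$ and $\mathbb E_pB\le1-h^2(p,\mathcal Q)/2$.

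*Proof.* Fix $q$, and put $u=\sqrt p$ and $v=\sqrt q$. Let $B_0=(u+2v)/(2u+v)\in[1/2,2]$, with $B_0=1$ where both vanish. Pointwise,
$$p(B_0-1)+q(1/B_0-1)=-(u-v)^2\,\frac{u^2+3uv+v^2}{2u^2+5uv+2v^2}\le-\frac{(u-v)^2}2.$$
Thus $\mathbb E_pB_0+\mathbb E_q[1/B_0]\le2-h^2(p,q)$.

The left side is convex in $B_0$ and linear in $q$. By the minimax theorem, a single $B_0$ with values in $[1/2,2]$ satisfies
$$\mathbb E_pB_0+\lambda\le2-h^2(p,\mathcal Q),\qquad\text{where }\lambda=\max_{q\in\mathcal Q}\mathbb E_q[1/B_0].$$
Take $B=\lambda B_0$. By the AM–GM inequality, $\mathbb E_pB\le(1-h^2(p,\mathcal Q)/2)^2\le1-h^2(p,\mathcal Q)/2$. ∎

The last lemma is a standard total-variance argument. It uses Freedman's inequality in the following form. Consider at most $n$ martingale differences bounded by $b$, with total conditional variance $S$. With probability at least $1-\delta$, their sum is $\mathcal O(\sqrt{S\iota}+b\iota)$ in absolute value, where $\iota=\log(2n/\delta)$.

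**Lemma D.3 (One-sided drift).** Let $\mathrm{sp}(U)\le b$ and $u_t=\mathbb E_tU(s_{t+1})-U(s_t)$. With probability at least $1-\delta$, for every interval $W\subseteq[1,n]$ and either sign,
$$\sum_{t\in W}\mathrm{Var}_t\big(U(s_{t+1})\big)\lesssim b\sum_{t\in W}u_t^\pm+b^2\iota,\qquad\sum_{t\in W}|u_t|\lesssim\sum_{t\in W}u_t^\pm+b\iota.$$

*Proof.* Shift $U$ into $[0,b]$, write $U_t=U(s_t)$, and let $S$ be the sum of variances over $W$. Then
$$\mathrm{Var}_t(U_{t+1})\le\big(\mathbb E_tU_{t+1}^2-U_{t+1}^2\big)+\big(U_{t+1}^2-U_t^2\big)+2bu_t^-.$$
The first terms are martingale differences with total conditional variance at most $4b^2S$. The second terms telescope. Hence
$$S\lesssim b\sqrt{S\iota}+b^2\iota+b\sum_{t\in W}u_t^-,$$
which gives the first bound for the negative sign.

Telescoping $U_t$ itself gives $\sum_Wu_t\lesssim\sqrt{S\iota}+b\iota\lesssim\sum_Wu_t^-+b\iota$. The second bound follows from $|u_t|=u_t+2u_t^-$. Replace $U$ by $-U$ for the other sign, and take a union bound over intervals. ∎
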